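# The Exact Approximation Threshold of Stackelberg Routing in Mixed-Autonomy Networks with Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who routes autonomous cars must anticipate the selfish response of human drivers. We determine how close a polynomial-time planner can come to the best such Stackelberg strategy. We consider arbitrary directed networks with many origin/destination pairs, each with its own prescribed autonomy fraction. Latencies come from any nondegenerate class of bounded-degree polynomials with nonnegative coefficients that is closed under scaling. For each class, a single-link inequality defines a threshold. A linear program achieves every approximation factor above the threshold, and achieving any factor below it is NP-hard. For affine latencies with a common degree of asymmetry, the threshold lies between 1.125 and 1.176, however strong platooning is. With one vehicle class it is approximately 1.1751, below the price of anarchy of 4/3. For affine latencies whose degrees of asymmetry range over $[\mu,\bar\mu]\subset(0,1]$, it is of order $\sqrt{\bar\mu/\mu}$. The algorithm handles all autonomy fractions. The hard instances use pairs that are entirely autonomous or entirely human-driven.

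## I. Introduction

Autonomous cars can relieve congestion in two ways. They take up less road when they platoon, and they can follow routes chosen for the common good. The first effect alone is unreliable. Under selfish routing, added autonomy can increase total delay [2], and the price of anarchy grows with the asymmetry between the vehicle classes [3]. This has drawn attention to Stackelberg routing, in which a planner routes the autonomous cars and human drivers respond selfishly. Parallel roads were studied in [4]. For arbitrary networks with affine latencies, Kolarich and Mehr [1] extended the SCALE strategy to mixed autonomy and bounded its price of anarchy.

Their result leaves open how the planner should actually route the cars. Mixed-autonomy SCALE starts from a social optimum, which is the solution of a nonconvex program. Its bound is infinite when platooning is strong and the autonomy fraction is small. Moreover, a price of anarchy bound compares a strategy with a flow that the planner may be unable to induce. It does not separate the loss due to a poor strategy from the loss that no strategy avoids.

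The natural benchmark for the planner is the best Stackelberg strategy. Even with one vehicle class, little is known about approaching it. Computing it is NP-hard on parallel links [5], where an approximation scheme exists [6]. Bhaskar et al. [7] observed that no hardness result beyond NP-hardness was known. To our knowledge, the existing guarantees for arbitrary networks all come from comparison with the social optimum [1], [8]–[10].

In this paper, we find the exact approximation threshold for networks with many origin/destination (O/D) pairs and a prescribed autonomy fraction on each pair. Theorem 1 gives the threshold for every class of polynomial latencies satisfying Definition 2, including affine and Bureau of Public Roads (BPR) latencies. The optimal algorithm convexifies both the social cost and the human equilibrium condition, link by link. Any obstruction to its analysis can be turned into an NP-hard family of networks.

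For affine latencies, Theorem 2 evaluates the threshold. Here the degree of asymmetry of a link is the congestion caused by an autonomous car divided by that caused by a human-driven car.

| Degrees of asymmetry | Approximation threshold |
|---|---|
| all equal to $1$ | an explicit constant, approximately $1.1751$ |
| all equal to some $\mu\in(0,1]$ | in $[9/8,\ 1.176)$ |
| in $[\mu,\bar\mu]\subset(0,1]$ | between $\frac17\sqrt{\bar\mu/\mu}$ and $2\sqrt{\bar\mu/\mu}$ |

Thus the threshold is large only when the benefit of platooning varies widely between roads. Corollary 1 extends this conclusion to polynomial latencies of any fixed degree. Our algorithms also apply when all pairs have the same autonomy fraction, but we do not prove matching hardness in that special case.

Section II sets up the routing game. Section III reviews earlier results and outlines the method. Section IV contains the algorithm, the hardness proof and the evaluation of the threshold. Section V lists open questions.

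## II. Mixed-Autonomy Routing Games

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a directed graph with a set $\mathcal W$ of O/D pairs, each joined by at least one path. Paths are simple. Pair $w$ has demand $r_w>0$ and autonomy fraction $\alpha_w\in[0,1]$. All input numbers are rational.

A *Stackelberg strategy* $s$ routes $\alpha_wr_w$ units of autonomous flow along paths of each pair $w$. A *feasible human flow* $t$ routes the remaining $(1-\alpha_w)r_w$ units. We write $s_l,t_l$ for their link flows. Every car on link $l$ experiences latency $e_l(s_l,t_l)$, and the social cost is $\sum_l(s_l+t_l)e_l(s_l,t_l)$.

For nonnegative link lengths $\ell$, let $\operatorname{dist}_w(\ell)$ be the length of a shortest path of pair $w$, and set
$$\mathrm{SP}(\ell):=\sum_w(1-\alpha_w)r_w\operatorname{dist}_w(\ell).$$

**Definition 1.** A feasible human flow $t$ is an *induced Nash flow* for $s$ if it uses only paths of minimum latency. Equivalently,
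$$\sum_l(y_l-t_l)\,e_l(s_l,t_l)\ge0\quad\text{for every feasible human flow }y.\tag{1}$$

For continuous nondecreasing latencies, induced Nash flows exist and all have the same link latencies [11]. They therefore have the same social cost,
$$C(s):=\sum_ls_l\,e_l(s_l,t_l)+\mathrm{SP}(e(s,t)).\tag{2}$$
Let $C^*:=\min_sC(s)$. The minimum exists because the feasible pairs $(s,t)$ satisfying (1) form a compact set. A strategy is a *$\Gamma$-approximation* if $C(s)\le\Gamma C^*$.

**Definition 2.** A *latency class* is a set $\mathcal E$ of polynomials $e(x,y)$ of bounded degree with nonnegative rational coefficients such that:

1. $\mathcal E$ is closed under multiplication by nonnegative rationals;
2. every nonzero member is positive on $\mathbb R_+^2\setminus\{0\}$;
3. some member depends on $x$.

Our main example is the following. For $d\ge1$ and rationals $0<\mu\le\bar\mu\le1$, let $\mathcal E_d(\mu,\bar\mu)$ consist of the functions
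$$e(x,y)=\phi(mx+y),$$
where $\phi$ has degree at most $d$ and nonnegative rational coefficients, and $m\in[\mu,\bar\mu]$ is rational. The number $m$ is the *degree of asymmetry*. The affine latencies $a_lx+h_ly+b_l$ of [1] belong to $\mathcal E_1(\mu,1)$, with $m=a_l/h_l$. The usual BPR latencies have $d=4$. The case $\mu=\bar\mu=1$ is the classical model with one vehicle class.

## III. Prior Work

For a common autonomy fraction $\alpha$, SCALE routes an $\alpha$ fraction of a socially optimal flow. With one vehicle class and affine latencies, its price of anarchy is at most $(1+\sqrt{1-\alpha})^2/(1+2\sqrt{1-\alpha})$ [8]. This tends to $4/3$ as $\alpha\to0$. The mixed-autonomy bound of [1] is finite when $\alpha(1-\mu)>1-2\sqrt\mu$.

Comparison with the social optimum has an inherent limit, shown by a variant of an example in [3]. One unit of autonomous flow must use a link of latency $\mu x+y$. Human demand $\sqrt\mu$ chooses between that link and one of constant latency $\mu+\sqrt\mu$. All humans take the first link, so $C^*=\sqrt\mu(1+\sqrt\mu)^2$. Separating the classes would cost $\mu(2+\sqrt\mu)$. The ratio is
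$$1+\frac1{\mu+2\sqrt\mu},\tag{3}$$
which equals $4/3$ at $\mu=1$ and diverges as $\mu\to0$.

For link removal [12] and budgeted network improvement [13] with affine latencies, the price of anarchy $4/3$ is itself the approximation threshold. For continuous network design, a $49/41$-approximation and APX-hardness are known [14]. For Stackelberg routing, [7] proves hardness below $4/3$ for a different objective, which counts only the delay of the selfish flow.

We use two standard reductions.

**Proposition 1 (Label Cover [15]–[17]).** Fix $\varepsilon>0$. From a 3SAT formula one can construct in polynomial time a biregular bipartite graph with sides $U,V$ and maps $\pi_{uv}:\Sigma_U\to\Sigma_V$ on its edges, as follows. The degrees and the finite label sets $\Sigma_U,\Sigma_V$ depend only on $\varepsilon$. A labeling $(i_u),(j_v)$ *satisfies* an edge $uv$ if $\pi_{uv}(i_u)=j_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\varepsilon^2$ fraction of them.

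**Proposition 2 (Disjoint paths [18]).** From a 3SAT formula one can construct in polynomial time a directed graph $H$ with distinct nodes $\tau_1,\dots,\tau_4$ such that $H$ has node-disjoint paths from $\tau_1$ to $\tau_2$ and from $\tau_3$ to $\tau_4$ exactly when the formula is satisfiable.

Several ideas in our proofs have earlier sources. Summing a link inequality against (1) is the method of [1], [8], [24]. Penalizing an equilibrium gap function is a known technique in bilevel programming [19]. Turning a limitation of a relaxation into matching hardness follows the philosophy of [20]. Our Label Cover gadget is a form of Feige's partition system [17], which Paccagnan and Gairing [21] adapted to social cost minimization in atomic congestion games. Excluding unwanted paths by additive labels is an idea from directed routing hardness [22], and we combine it with the expansion of random Cayley graphs [23].

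The argument has five steps:

1. Define a single-link inequality and derive an algorithm from it.
2. When the inequality cannot be satisfied, extract a finite witness.
3. Show that a system of prescribed routes can be simulated by a network in which all paths are allowed.
4. Combine the witness with Label Cover to prove matching hardness.
5. Evaluate the inequality for specific latency classes.

## IV. Optimal Approximation of Stackelberg Routing

### A. The link inequality and the algorithm

Fix a latency class $\mathcal E$. A *configuration* consists of a function $e\in\mathcal E$, a finitely supported random vector $(X,Y)$ in $\mathbb R_+^2$, and numbers $s\in[0,\mathbb EX]$ and $t\ge0$. It is *full* if $s=\mathbb EX$.

One may picture $(X,Y)$ as the flows on a randomly chosen lane of a link. The pair $(s,t)$ represents the flows that actually arise. Given $\Gamma\ge1$, write $\hat e:=e(X,Y)$ and define
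$$\begin{aligned}
F_0&:=(s+t)\,e(s,t)-\Gamma\,\mathbb E[(X+Y)\hat e], &\qquad F_1&:=(\mathbb EY-t)\,e(s,t),\\
F_2&:=\mathbb E[(t-Y)\hat e], & F_3&:=\mathbb E[(\mathbb EY-Y)\hat e].
\end{aligned}$$

**Definition 3.** A number $\Gamma\ge1$ is *admissible* if there are constants $\lambda_1,\lambda_2,\lambda_3\ge0$ such that every configuration satisfies
$$F_0+\lambda_1F_1+\lambda_2F_2+\lambda_3F_3\le0.\tag{4}$$
It is *weakly admissible* if such constants exist for the full configurations. Let $\Gamma^*(\mathcal E)$ and $\Gamma^\circ(\mathcal E)$ be the infima of the admissible and weakly admissible numbers, respectively, with $\inf\emptyset=\infty$.

Both properties are preserved when $\Gamma$ increases, and $\Gamma^\circ\le\Gamma^*$.

**Proposition 3.** If $\Gamma$ is admissible, then for every fixed $\Gamma'>\Gamma$ a $\Gamma'$-approximation can be computed in polynomial time on games with latencies in $\mathcal E$. On acyclic networks, weak admissibility suffices.

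*Proof.* A *relaxed flow* assigns to each link a finitely supported random vector $(X_l,Y_l)$ in $\mathbb R^2_+$. We require the means $(\mathbb EX_l)$ and $(\mathbb EY_l)$ to be the link totals of multicommodity flows meeting the autonomous and human demands. These flows may contain cycles. Put $\hat e_l=e_l(X_l,Y_l)$ and
$$\mathrm{cost}:=\sum_l\mathbb E[(X_l+Y_l)\hat e_l],\qquad
\mathrm{gap}:=\sum_l\mathbb E[Y_l\hat e_l]-\mathrm{SP}(\mathbb E\hat e).$$

Given a relaxed flow, decompose its autonomous mean flow into paths and cycles, and discard the cycles. This gives a strategy $s$ with $s_l\le\mathbb EX_l$, with equality in an acyclic network. Let $t$ be an induced Nash flow. Each link now carries a configuration.

Any flow meeting the human demands has total length at least $\mathrm{SP}(\ell)$ under nonnegative lengths $\ell$. With $\ell=e(s,t)$ this gives $\sum_lF_1\ge0$. With $\ell=\mathbb E\hat e$ it gives $\sum_lF_2\ge-\mathrm{gap}$ and $\sum_lF_3\ge-\mathrm{gap}$. Summing (4), we obtain
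$$C(s)\le\Gamma\cdot\mathrm{cost}+(\lambda_2+\lambda_3)\cdot\mathrm{gap}.\tag{5}$$
An optimal strategy $s^*$ and its induced flow $t^*$ form a deterministic relaxed flow with cost $C^*$ and gap zero. It remains to optimize over relaxed flows efficiently.

If every pair has a path whose latency functions all vanish, routing along those paths gives cost zero. Otherwise, in every feasible flow some link with nonzero latency function carries at least $r_0:=\min_wr_w/(2|\mathcal L|)$ units of one class. By Definition 2, this gives a computable positive lower bound on $C^*$ of polynomial bit length.

Increasing $\Gamma$ slightly, assume it is rational, and fix an integer $N\ge\lambda_2+\lambda_3$. Let $R$ be the total demand and $\delta>0$ a small rational constant. Restrict all $X_l,Y_l$ to the grid
$$\{0\}\cup\{R(1+\delta)^{-j}:0\le j\le J\},$$
and minimize $\Gamma\cdot\mathrm{cost}+N\max\{0,\mathrm{gap}\}$. This is a linear program. Its variables are the probabilities of the grid pairs, the commodity flows, and the node potentials in the dual description of $\mathrm{SP}$.

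To bound its value, round $s_l^*$ and $t_l^*$ independently to adjacent grid points, preserving their means. Let $\eta=R(1+\delta)^{-J}$, and let $d$ bound the degrees in $\mathcal E$. Every polynomial $\psi$ with nonnegative coefficients and degree at most $d+1$ satisfies
$$\psi(s_l^*,t_l^*)\le\mathbb E\psi(X_l,Y_l)\le(1+\delta)^{d+1}\psi(s_l^*+\eta,t_l^*+\eta).$$
The first inequality follows from independence and Jensen's inequality. It shows that rounding does not decrease $\mathrm{SP}(\mathbb E\hat e)$. By the lower bound on $C^*$, a polynomially large $J$ makes the total effect of $\eta$ at most $\delta C^*$. The rounded flow then has cost at most $(1+O(\delta))C^*$ and gap at most $O(\delta)C^*$. For small $\delta$, the result follows from (5). ∎

### B. A finite witness

**Proposition 4.** If $\Gamma\ge1$ is not admissible, there are finitely many configurations $(e_k,X_k,Y_k,s_k,t_k)$, with rational values and probabilities, such that
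$$\sum_kF_i^{(k)}>0\qquad\text{for }i=0,1,2,3.\tag{6}$$
If $\Gamma$ is not weakly admissible, they can be chosen full.

*Proof.* Consider the convex cone generated by the vectors $(F_0,F_1,F_2,F_3)$ of all configurations, or of all full configurations in the second case. Suppose it misses the open positive orthant. Separation then gives a nonzero $(\lambda_0,\dots,\lambda_3)\ge0$ with $\sum_i\lambda_iF_i\le0$ on the cone.

We claim that $\lambda_0>0$. Choose $e\in\mathcal E$ that depends on its first argument, and $\delta>0$ with $e(1,1+\delta)<e(2,1)$. Let $(X,Y)$ be uniform on $\{(2,1),(1,1+\delta)\}$. Then $F_3=-\operatorname{Cov}(Y,\hat e)>0$. Taking $s=\mathbb EX$ and $t$ slightly below $\mathbb EY$ also gives $F_1,F_2>0$. This excludes $\lambda_0=0$. Dividing by $\lambda_0$ yields (4), contrary to the hypothesis.

Hence some finite positive combination of configurations has four positive coordinates. Write $s_k=\beta_k\mathbb EX_k$ with $\beta_k\in[0,1]$, taking $\beta_k=1$ for full configurations. By continuity, the coefficients, values, probabilities, $\beta_k$ and $t_k$ can all be made rational. Finally, absorb the coefficients into the functions $e_k$. ∎

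### C. From prescribed routes to networks

A *route system* has finitely many resources $\rho$, with latencies $e_\rho\in\mathcal E$, and finitely many populations. Each population is autonomous or human, and has a demand and a nonempty list of routes. A route is a set of resources, and different list entries count as different routes. An autonomous route may mark some of its resources as *optional*.

A flow divides each demand among its routes. Its *full loads* count optional uses of resources, and its *reduced loads* do not. The system is *$\Delta$-bounded*, for an integer $\Delta$, if every route has at most $\Delta$ resources, every resource lies on at most $\Delta$ routes, and every demand is at most $\Delta$.

In a network, a car can switch between routes that share a link. We prevent this by making many copies of each resource. We must then ensure that the planner gains nothing by treating the copies differently.

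**Proposition 5.** Fix $\Delta$ and $\eta>0$. There is a constant $Q$ such that, given a $\Delta$-bounded route system and a 3SAT formula, one can construct in polynomial time a routing game with the following properties. Each resource $\rho$ has $Q$ *copies*, which are links of latency $e_\rho/Q$. All other links have latency zero, and all $\alpha_w$ are $0$ or $1$.

a) Every human flow of the system lifts to a feasible human flow that puts the load of each resource on each of its copies. If the formula is satisfiable, the same holds for every autonomous flow with its full loads. In that case, if the humans use only routes of minimum latency, their lift is an induced Nash flow.

b) If the formula is unsatisfiable, then for all feasible flows $s,t$ of the game there is a flow of the system whose reduced loads $(x_\rho,y_\rho)$ satisfy
$$\frac1Q\sum_{l\text{ a copy of }\rho}\bigl(|s_l-x_\rho|+|t_l-y_\rho|\bigr)\le\eta\quad\text{for every }\rho.$$
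All these loads are at most $\Delta^2$.

c) If no resource is optional, the network is acyclic.

*Proof.* Choose an integer $B$ with $\Delta^2\sqrt{2/B}\le\eta$, and put $T=\Delta^2B$.

**Step 1: shifts.** We need an integer $n$, a prime $p>T$, and elements $\gamma_{c,i}\in\mathbb Z_p$, for $1\le c\le\Delta^2$ and $1\le i\le n$, with two properties.

(i) For $1\le q,q'\le T$, a sum of $q'$ of these elements, with repetition allowed, equals $q\gamma_{c,i}$ only if $q'=q$ and every summand has index $(c,i)$.

(ii) For every $c$ and every nonzero $a\in\mathbb Z_p$,
$$\Bigl|\frac1n\sum_i\exp\bigl(2\pi\sqrt{-1}\,a\gamma_{c,i}/p\bigr)\Bigr|\le\frac1B.$$

Property (i) forbids at most $N_0=T^2(\Delta^2n)^{T+1}$ linear equations. Each has integer coefficients, not all zero, of absolute value at most $T$. Take a prime $p\in[3N_0,6N_0]$ and choose the elements independently and uniformly. Each equation holds with probability $1/p$, so (i) fails with probability at most $1/3$.

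By Hoeffding's inequality, (ii) fails with probability at most $4\Delta^2p\exp(-n/(8B^2))$. This tends to zero as $n$ grows, because $p$ is polynomial in $n$. Suitable elements therefore exist. They depend only on $\Delta$ and $\eta$, so the construction below is deterministic.

**Step 2: the network.** Greedily give the routes colors $c(P)\in\{1,\dots,\Delta^2\}$ so that routes sharing a resource have different colors. Similarly, give the resources ranks in $\{1,\dots,\Delta^2\}$ so that resources on a common route have different ranks.

Split each resource $\rho$ into *stages* $(\rho,b)$, $1\le b\le B$, and give $(\rho,b)$ the level $(\operatorname{rank}(\rho)-1)B+b$. For each stage and each *position* $z\in\mathbb Z_p$, create a link with its own two endpoints. These are the $Q=Bp$ copies of $\rho$.

A population of demand $r$ becomes $np$ O/D pairs, indexed by $(i,z)\in\{1,\dots,n\}\times\mathbb Z_p$. Each has demand $r/n$ and a new origin and destination. Its origin is assigned position $z$.

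For each route $P$ of the population, list its $q\le T$ stages by increasing level. The *lifted route* for pair $(i,z)$ visits the $j$th stage at position $z+j\gamma_{c(P),i}$. Join the origin, these links and the destination in order by new zero-latency links, called *connectors*. Give the lifted route and its connectors the index $(c(P),i)$. Parallel connectors may be subdivided.

Wherever a lifted route visits a copy $l$ of a resource that is optional for it, insert a private copy of the graph $H$ from Proposition 2. Redirect the arriving connector to $\tau_1$, and start the departing connector at $\tau_4$. Add links from $\tau_2$ to the tail of $l$, from the head of $l$ to $\tau_3$, and from $\tau_1$ to $\tau_4$.

Call a resource copy, together with all graphs attached to it, a *cluster*. Connectors between clusters strictly increase the level. This proves c).

**Step 3: the available paths.** Consider a path of an O/D pair $(i,z)$. Its last connector belongs to a lifted route of that pair, say with index $(c,i)$ and $q$ stages. If $q=0$, the path is that single connector. Otherwise it visits $q'$ clusters, with $1\le q'\le T$, and the last has position $z+q\gamma_{c,i}$.

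Each connector entering a cluster changes the position by the element named by its index. By (i), all these connectors have index $(c,i)$. At most one lifted route with this index visits any given cluster: the color determines the route, and the position then determines the O/D pair. Tracing backward shows that the path uses exactly the connectors of one lifted route.

At a nonoptional visit, the path enters at the tail of the resource copy and must traverse it. At an optional visit, it enters at $\tau_1$ and leaves at $\tau_4$ of the same copy of $H$. If the formula is satisfiable, the two disjoint paths allow it to traverse the resource copy.

Conversely, suppose it traverses the resource copy. Its part before it first leaves $H$ runs from $\tau_1$ to $\tau_2$. Its part after it last enters $H$ runs from $\tau_3$ to $\tau_4$. These parts are node-disjoint, so neither uses the added link $\tau_1\tau_4$. Hence the formula is satisfiable.

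Each copy of a resource is visited by exactly $n$ lifts of each route through that resource. Putting $1/n$ of a route's flow on each of its lifts therefore preserves loads. A lifted human route then has $1/p$ times the latency of the original route. This proves a). The same count gives the bound $\Delta^2$ in b).

**Step 4: averaging.** Suppose the formula is unsatisfiable, so that no optional visit contributes load. Fix a route $P$ and write $\gamma_i=\gamma_{c(P),i}$. Let $f(i,z)\in[0,\Delta]$ be $n$ times the flow following its lift for pair $(i,z)$. Assign to $P$ the mean $\bar f$ of $f$. Doing so for every route gives a flow of the system.

Let $\rho$ be a nonoptional resource of $P$, and let $j$ range over the $B$ places that its stages occupy in $P$. At stage $j$ and position $z$, the load due to $P$ differs from $\bar f$ by
$$\varphi_j(z):=\frac1n\sum_if(i,z-j\gamma_i)-\bar f.$$
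Put $\Phi_j(i,z)=\varphi_j(z+j\gamma_i)$, and take inner products with respect to uniform probability measures. A change of variables gives $\langle f,\Phi_j\rangle=\|\varphi_j\|^2$. Each $\varphi_j$ has mean zero, so Fourier expansion on $\mathbb Z_p$ and (ii) give
$$|\langle\Phi_j,\Phi_{j'}\rangle|\le\tfrac1B\|\varphi_j\|\,\|\varphi_{j'}\|\qquad(j\ne j').$$
With $S=\sum_j\|\varphi_j\|^2$, it follows that $\|\sum_j\Phi_j\|^2\le2S$. Hence
$$S=\Bigl\langle f,\sum_j\Phi_j\Bigr\rangle\le\Delta\sqrt{2S},$$
so $S\le2\Delta^2$. The mean absolute error due to $P$ over the copies of $\rho$ is at most $\sqrt{S/B}\le\Delta\sqrt{2/B}$. Summing over at most $\Delta$ routes proves b). ∎

### D. Matching hardness

**Proposition 6.** If $\Gamma\ge1$ is not admissible, computing a $\Gamma$-approximation on games with latencies in $\mathcal E$ is NP-hard. If $\Gamma$ is not weakly admissible, this holds on acyclic networks.

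*Proof.* Take the configurations of Proposition 4, with all $(X_k,Y_k)$ defined on one finite probability space $\Omega$ with rational probabilities. Write $s_k=\beta_k\mathbb EX_k$ as before, and set $\hat e_k=e_k(X_k,Y_k)$ and $e_k'=e_k(s_k,t_k)$. Define
$$C_{\rm yes}=\sum_k\mathbb E[(X_k+Y_k)\hat e_k],\qquad C_{\rm no}=\sum_k(s_k+t_k)e_k'.$$
The four inequalities in (6) say that $C_{\rm no}>\Gamma C_{\rm yes}$, that
$$\sum_kt_ke_k'<\sum_k(\mathbb EY_k)e_k',\tag{7}$$
and that
$$\sum_k\mathbb E[Y_k\hat e_k]<\min\Bigl\{\sum_kt_k\,\mathbb E\hat e_k,\ \sum_k\mathbb EY_k\,\mathbb E\hat e_k\Bigr\}.\tag{8}$$
Throughout this proof, constants in $O(\cdot)$ depend only on these configurations.

Choose a rational $\zeta>0$ and an integer $M$ such that all values of $X_k$, $\beta_kX_k$, $Y_k$ and $t_k$ lie in $\{0,\zeta,\dots,M\zeta\}$. For such a value $z$, let $I(z)=\{0,\dots,z/\zeta-1\}\subseteq\mathbb Z_M$.

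Given a 3SAT formula, apply Proposition 1 with a small $\varepsilon$. Let $D$ be the degree of the nodes in $V$. We build the following route system.

- The resources are the tuples $\rho=(v,k,\omega,\xi)$ with $v\in V$, $\omega\in\Omega^{\Sigma_V}$ and $\xi\in\mathbb Z_M$. Resource $\rho$ has latency $W_\rho e_k$, where $W_\rho=\Pr(\omega)/(M|V|)$ and $\Pr$ is the product measure. For each $k$, these weights sum to one.
- For each $u\in U$ and $\sigma\in\mathbb Z_M$, there is one autonomous and one human population, each of demand $\zeta/D$. Their routes use only resources whose node $v$ is adjacent to $u$.
- The autonomous population $(u,\sigma)$ has a route for each label $i\in\Sigma_U$. With $j=\pi_{uv}(i)$, it contains $(v,k,\omega,\xi)$ when $\sigma+\xi\in I(X_k(\omega_j))$. This resource is optional unless $\sigma+\xi\in I(\beta_kX_k(\omega_j))$.
- The human population $(u,\sigma)$ has a route for each label $i$, defined in the same way by $\sigma+\xi\in I(Y_k(\omega_j))$. It also has a *default route*, defined by $\sigma+\xi\in I(t_k)$.

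If all humans take default routes, every resource with index $k$ has human load $t_k$. If the configurations are full, no resource is optional.

The system is $\Delta$-bounded for a constant $\Delta$ that depends on $\varepsilon$. Choose $\eta$ so that $\eta$ times the $\ell_1$-Lipschitz constant of each of $e_k$, $xe_k$ and $ye_k$ on $[0,\Delta^2]^2$ is at most $\varepsilon$. Apply Proposition 5 with the same formula.

**Case 1: the formula is satisfiable.** Let $(i_u),(j_v)$ satisfy every edge, and send both populations $(u,\sigma)$ along their routes $i_u$. The full loads on $(v,k,\omega,\xi)$ are exactly $(X_k(\omega_{j_v}),Y_k(\omega_{j_v}))$. The social cost is $C_{\rm yes}$.

Consider the latency that a human route accumulates at one neighbor $v$ of $u$, multiplied by $\zeta M|V|$. It equals:

- $\sum_k\mathbb E[Y_k\hat e_k]$ for a label $i$ with $\pi_{uv}(i)=j_v$;
- $\sum_k\mathbb EY_k\,\mathbb E\hat e_k$ for any other label, since distinct coordinates of $\omega$ are independent;
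- $\sum_kt_k\,\mathbb E\hat e_k$ for the default route.

By (8), the route $i_u$ has minimum latency. Proposition 5a) gives $C^*\le C_{\rm yes}$.

**Case 2: the formula is unsatisfiable.** Take any strategy and an induced Nash flow. Let $(x_\rho,y_\rho)$ be the reduced loads supplied by Proposition 5b). Both lie in $[0,M\zeta]$, since at most $DM$ populations of each class can use a resource.

Write $\langle\psi\rangle=\sum_\rho W_\rho\psi_\rho$. Inside these brackets, $e,e',s,t$ stand for $e_k,e_k',s_k,t_k$. By the choice of $\eta$, the social cost is $\langle(x+y)e(x,y)\rangle$ up to $O(\varepsilon)$. Applying (1) to the lift of the all-default flow similarly gives
$$\langle(y-t)\,e(x,y)\rangle\le O(\varepsilon).\tag{9}$$

We first show that the autonomous loads are nearly independent of the strategy. Let $q_{v,\sigma}(j)$ be the average, over neighbors $u$ of $v$, of the fraction of autonomous population $(u,\sigma)$ whose label is mapped to $j$ by $\pi_{uv}$. Then
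$$x_{(v,k,\omega,\xi)}=\zeta\sum_\sigma\sum_jq_{v,\sigma}(j)\,\mathbf 1\bigl[\sigma+\xi\in I(\beta_kX_k(\omega_j))\bigr].$$
Its mean over $\omega$ is $\beta_k\mathbb EX_k=s_k$. By independence, the inner sum has variance at most $\sum_jq_{v,\sigma}(j)^2\le\max_jq_{v,\sigma}(j)$.

For fixed $\sigma$, label each $u$ randomly according to the flow of population $(u,\sigma)$, and give each $v$ a label maximizing $q_{v,\sigma}$. The expected fraction of satisfied edges is the average over $v$ of $\max_jq_{v,\sigma}(j)$. This average is therefore at most $\varepsilon^2$. The Cauchy–Schwarz and triangle inequalities yield
$$\langle|x-s|\rangle=O(\varepsilon).\tag{10}$$

Next, under the fixed resource lengths $W_\rho e_k'$, every default route is shortest by (7). Hence
$$\langle(y-t)e'\rangle\ge0.\tag{11}$$
Use (10) to replace $x$ by $s$ in (9), and subtract (11):
$$\bigl\langle(y-t)\bigl(e(s,y)-e(s,t)\bigr)\bigr\rangle\le O(\varepsilon).$$
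Each $e_k(s_k,\cdot)$ is nondecreasing and Lipschitz on $[0,M\zeta]$. Thus $\langle(e(s,y)-e')^2\rangle=O(\varepsilon)$, and with (10) we get $\langle|e(x,y)-e'|\rangle=O(\sqrt\varepsilon)$. By (10) and (11), the social cost is at least
$$\langle(s+y)e'\rangle-O(\sqrt\varepsilon)\ge\langle(s+t)e'\rangle-O(\sqrt\varepsilon)=C_{\rm no}-O(\sqrt\varepsilon).$$
For small $\varepsilon$, this exceeds $\Gamma C_{\rm yes}$ by a positive constant.

Finally, the cost of a given strategy can be evaluated to any fixed accuracy in polynomial time. Minimize the convex potential $\sum_l\int_0^{t_l}e_l(s_l,z)\,dz$ of [11] to exponentially small error. If $K$ bounds the Lipschitz constants, an error $\delta$ in the potential leaves each link latency within $\sqrt{2K\delta}$ of its equilibrium value. Then apply (2). A $\Gamma$-approximation would therefore distinguish the two cases. ∎

Propositions 3 and 6 together give the main result.

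**Theorem 1.** Let $\mathcal E$ be a latency class. Consider mixed-autonomy routing games with latencies in $\mathcal E$, any number of O/D pairs, and a prescribed autonomy fraction on each pair.

a) For every fixed $\Gamma>\Gamma^*(\mathcal E)$, a $\Gamma$-approximation to the best Stackelberg strategy can be computed in polynomial time.

b) For every fixed $\Gamma$ with $1\le\Gamma<\Gamma^*(\mathcal E)$, computing a $\Gamma$-approximation is NP-hard, even if every $\alpha_w$ is $0$ or $1$.

c) On acyclic networks, both statements hold with $\Gamma^\circ(\mathcal E)$ in place of $\Gamma^*(\mathcal E)$.

### E. The value of the threshold

**Theorem 2.** Let $\Gamma^*$ and $\Gamma^\circ$ be the thresholds of the affine class $\mathcal E_1(\mu,\bar\mu)$.

a) Let $\Gamma=1+g$ with $0<g\le1/3$, and put $A_m=gm-(1-gm)^2/(4L)$. Admissibility and weak admissibility of $\Gamma$ are both equivalent to the existence of $L\ge g$ such that, for $m\in\{\mu,\bar\mu\}$,
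$$A_m\ge0,\qquad\bigl(\sqrt\Gamma-\sqrt{m(L+1)}\bigr)^2\le\bigl(\sqrt{A_m}+\sqrt{A_1}\bigr)^2+\frac{g^2(1-m)^2}{4L}.\tag{12}$$

b) If $\mu=\bar\mu$, then $9/8\le\Gamma^\circ=\Gamma^*<1.176$.

c) If $\mu=\bar\mu=1$, both thresholds equal the infimum of the $\Gamma>1$ for which some $L\ge\Gamma-1$ satisfies
$$\frac{(2-\Gamma)^2}{L}+\bigl(\sqrt{L+1}-\sqrt\Gamma\bigr)^2\le4(\Gamma-1).\tag{13}$$
This number lies in $[1.175,1.176)$.

d) In general, $\frac17\sqrt{\bar\mu/\mu}\le\Gamma^\circ\le\Gamma^*\le2\sqrt{\bar\mu/\mu}$.

*Proof.* We first reduce (4) to a quadratic inequality, for any $\Gamma=1+g\ge1$. Write $x=\mathbb EX$ and $y=\mathbb EY$.

A full configuration whose latency has human coefficient $h$ satisfies $F_3=F_1+F_2+h(y-t)^2$. For weak admissibility we may therefore add $\lambda_3$ to both $\lambda_1$ and $\lambda_2$, and then set $\lambda_3=0$. Write
$$\lambda_2=\nu,\qquad\lambda_1=1+\nu+\kappa,\qquad L=\nu+\kappa.$$

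The left side of (4) is linear in $e$. It suffices to test the constant latency $1$ and the two linear latencies with $m\in\{\mu,\bar\mu\}$. For the constant, the left side is $s-\Gamma x-\kappa t+(\kappa-g)y$. With or without fullness, this is always nonpositive exactly when $0\le\kappa\le g$.

For a linear latency, the left side is
$$\bigl(s+(L+1)y-Lt\bigr)(ms+t)+\nu t(mx+y)-\mathbb E\bigl[(\Gamma X+(\Gamma+\nu)Y)(mX+Y)\bigr].\tag{14}$$
By the Cauchy–Schwarz and Jensen inequalities, the expectation is at least $R^2$, where
$$R=\sqrt{\Gamma m}\,x+\sqrt{\Gamma+\nu}\,y.$$
Equality is attainable. If $xy=0$, take $(X,Y)$ constant. Otherwise let $\theta=\sqrt{\Gamma m}\,x/R$, and take $(x/\theta,0)$ with probability $\theta$ and $(0,y/(1-\theta))$ with probability $1-\theta$.

Put $f=x+y$, $z=mx+y$, $\delta=t-y$ and $G_m=(\sqrt\Gamma-\sqrt{m(\Gamma+\nu)})^2$. Then $R^2=(\Gamma f+\nu y)z-G_mxy$. Setting $s=x$ in (14), we find that $\Gamma$ is weakly admissible exactly when some $\nu\ge0$ and $\kappa\in[0,g]$ satisfy
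$$\delta(f-\kappa z)-L\delta^2+G_mxy\le gfz\tag{15}$$
for all $x,y\ge0$, $\delta\ge-y$ and $m\in\{\mu,\bar\mu\}$. Note that (15) forces $L>0$.

If in addition $\nu\bar\mu\le4\Gamma$, then $\Gamma$ is admissible. Indeed, (14) is convex in $s$, so only $s=0$ remains to be checked. There it is at most
$$t\bigl((L+1+\nu)y+\nu mx\bigr)-Lt^2-R^2.$$
The case $x=0$ of (15) gives $L+1+\nu\le2\sqrt{L(\Gamma+\nu)}$. Since $\nu\le L$ and $\nu m\le4\Gamma$, we also have $\nu m\le2\sqrt{L\Gamma m}$. The expression is thus at most $-(\sqrt L\,t-R)^2\le0$.

Finally, taking $\delta=0$ and $x=y=1$ in (15) gives $G_m\le4g$. Hence
$$\sqrt{\bar\mu(\Gamma+\nu)}\le\sqrt\Gamma+2\sqrt g.\tag{16}$$

**Part a).** For $g\le1/3$ we have $2\sqrt g\le\sqrt\Gamma$, so (16) implies $\nu\bar\mu\le4\Gamma$. The two notions of admissibility therefore agree.

Since $f-\kappa z\ge0$, the first two terms of (15) have maximum $(f-\kappa z)^2/(4L)$ over $\delta$. For fixed $\nu$ this decreases in $\kappa$, so we may take $\kappa=g$. Then $\Gamma+\nu=L+1$, and (15) becomes
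$$A_mx^2+A_1y^2+\Bigl(A_m+A_1+\frac{g^2(1-m)^2}{4L}-G_m\Bigr)xy\ge0.$$
As $A_1\ge A_m$, this holds for all $x,y\ge0$ exactly when (12) holds.

**Part b).** Take $g=0.176$ and $L=3/(2\mu)$. The function $A_\mu/\mu=g-(1-g\mu)^2/6$ is concave in $\mu$. It is positive at $0$ and exceeds $1/16$ at $1$, so $\sqrt{A_\mu}\ge\mu/4$. The function $\sqrt{A_1}=\sqrt{g-\mu(1-g)^2/6}$ is also concave. It exceeds $0.4$ at $0$ and $1/4$ at $1$. Therefore
$$\sqrt{A_\mu}+\sqrt{A_1}\ge0.4+0.1\mu.$$
On the other hand, $\sqrt{G_\mu}=\sqrt{1.5+\mu}-\sqrt{1.176}$ is below $0.5$ at $\mu=1$ and has derivative above $0.1$ on $[0,1]$. So (12) holds strictly, and a slightly smaller $g$ also works. By a), the two thresholds coincide.

For the lower bound we use the elementary inequality
$$(\sqrt a-\sqrt b)^2\ge(1-c)a-(1/c-1)b\qquad(a,b\ge0,\ c>0).\tag{17}$$
Suppose (15) holds with $\kappa=g=1/8$. Take $x=1$ and $y=\mu/4$, so that $f-gz\ge1$. Maximizing over $\delta$ and dividing by $\mu$ gives
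$$\frac1{4L\mu}+\frac{G_\mu}4\le\frac5{32}+\frac{5\mu}{128}.$$
By (17) with $c=3/4$, the left side is at least
$$\frac1{4L\mu}+\frac{L\mu}{16}+\frac\mu{16}-\frac3{32}\ge\frac5{32}+\frac\mu{16},$$
a contradiction.

**Part c).** For $m=1$, condition (12) is (13). At $\Gamma=1.175$, inequality (17) with $c=11/16$ bounds the left side of (13) below by
$$\frac{0.825^2}L+\frac{5(L+1)}{16}-\frac{5\cdot1.175}{11}\ge\frac{1.65\sqrt5}4+\frac5{16}-\frac{5.875}{11}>0.7007.$$
The right side is $0.7$, so $1.175$ is not weakly admissible. The upper bound is part b).

**Part d).** For the lower bound, take $x=1$, $y=0$ and $m=\mu$ in (15). This gives $1\le\kappa\mu+2\sqrt{Lg\mu}$. By (16), $L\le\Gamma+\nu\le9\Gamma/\bar\mu$. Hence
$$1\le\Gamma\mu+6\Gamma\sqrt{\mu/\bar\mu}\le7\Gamma\sqrt{\mu/\bar\mu}.$$

For the upper bound, take $\Gamma=2\sqrt{\bar\mu/\mu}$, $\kappa=0$ and $\nu=\Gamma/\bar\mu$. Then $\nu\bar\mu\le4\Gamma$, so it suffices to verify $f^2/(4\nu)+G_mxy\le gfz$ coefficient by coefficient. Since $g\ge\Gamma/2$, we have $4\nu gm\ge8$, which settles the coefficients of $x^2$ and $y^2$. The coefficient of $xy$ requires
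$$m\nu+\Bigl(\frac1{2\nu}+1+m\Bigr)\le2\Gamma\sqrt{m+m/\bar\mu}.$$
Each of the two terms on the left is at most $\Gamma\sqrt{m+m/\bar\mu}$. For the first, use $m/\bar\mu\le1$. The second is at most $5/4+m\le2\sqrt{m+1}$, and we have $\Gamma^2\ge4$ and $\Gamma^2m/\bar\mu\ge4$. ∎

*Remark.* For affine latencies the relaxation has a closed form. With the multipliers above, minimizing the right side of (5) amounts to minimizing
$$\sum_l\Bigl[\bigl(\sqrt{\Gamma a_l}\,x_l+\sqrt{(\Gamma+\nu)h_l}\,y_l\bigr)^2+b_l\bigl(\Gamma x_l+(\Gamma+\nu)y_l\bigr)\Bigr]-\nu\,\mathrm{SP}(e(x,y))$$
over autonomous flows $x$ and human flows $y$. With node potentials, this is one convex quadratic program. The planner routes $x$ after removing cycles. For a common degree of asymmetry $\mu$, the choice $\Gamma=1.176$ and $\nu=3/(2\mu)-0.176$ gives a $1.176$-approximation.

For higher degrees, let $\Lambda_d=\bigl(1-d(d+1)^{-(d+1)/d}\bigr)^{-1}$ be the classical price of anarchy with one vehicle class.

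**Corollary 1.** For every $d\ge1$, we have $\Gamma^*(\mathcal E_d(\mu,\bar\mu))<2\Lambda_d\,\bar\mu/\mu$. In particular, with a common degree of asymmetry, a $2\Lambda_d$-approximation can be computed in polynomial time, whatever that degree of asymmetry is.

*Proof.* Consider a configuration with $e(x,y)=\phi(mx+y)$. Put $\Lambda=\Lambda_d$, $Z=mX+Y$, $z=ms+t$ and $e'=\phi(z)$. Maximizing monomial by monomial gives the standard inequality [24]
$$Z(e'-\hat e)\le(1-1/\Lambda)ze'.\tag{18}$$
Since $ze'+F_1\le(\mathbb EZ)e'$, it follows that
$$ze'+\Lambda F_1\le\Lambda\,\mathbb E[Z\hat e].\tag{19}$$

We next claim that $mX(e'-\Lambda\hat e)\le\Lambda(z-Z)(e'-\hat e)$. The right side is nonnegative, so assume $e'>\Lambda\hat e$. Then $Z<z$, and (18) gives
$$mX(e'-\Lambda\hat e)\le Z(e'-\Lambda\hat e)\le(\Lambda-1)(z-Z)e'\le\Lambda(z-Z)(e'-\hat e).$$
Moreover, $s\le\mathbb EX$ implies
$$F_1+F_2+\mathbb E[(z-Z)(e'-\hat e)]=m\,\mathbb E[(X-s)(\hat e-e')]\le m\,\mathbb E[X\hat e].$$
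Taking expectations in the claim, we obtain
$$mse'+\Lambda(F_1+F_2)\le2\Lambda m\,\mathbb E[X\hat e].\tag{20}$$
Add $(1/\mu-1)$ times (20) to (19), and use $\mu\le m\le\bar\mu$. This gives (4) with $\Gamma=(2-\mu)\Lambda\bar\mu/\mu$, $\lambda_1=\Lambda/\mu$, $\lambda_2=\Lambda(1/\mu-1)$ and $\lambda_3=0$. The last statement follows from Theorem 1. ∎

We close by comparing the affine thresholds with the limit (3) on any analysis against the social optimum.

a) With one vehicle class, (3) equals $4/3$. Solving (13) numerically gives a threshold of approximately $1.1751$.

b) With a common degree of asymmetry $\mu\to0$, (3) diverges, while the threshold stays below $1.176$.

c) With degrees of asymmetry anywhere in $[1/4,1]$, (3) reaches $1.8$. Condition (12) holds with $g=0.27$ and $L=13/4$, so the threshold is at most $1.27$.

## V. Conclusion and Future Work

We determined the approximation threshold of Stackelberg routing for every polynomial latency class in Definition 2, on networks with many O/D pairs and prescribed autonomy fractions. A linkwise convex relaxation comes arbitrarily close to the threshold, and no polynomial-time method goes below it unless P = NP. For affine and BPR latencies, the threshold stays bounded under arbitrarily strong platooning, provided that the degrees of asymmetry of different roads stay within a constant factor of one another.

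Our hard instances have many O/D pairs, each carrying a single vehicle class. The exact threshold remains open for a common autonomy fraction and for a single O/D pair, and it may be smaller in those cases. It would also be useful to evaluate the link inequality exactly for quartic BPR latencies.
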